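# Learning the Exact Cost-Aware Defense of Parallel Server Systems against Arbitrary Attackers at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum Markov game in which an attacker misroutes jobs among $m$ parallel queues and a defender pays to protect the routing. Zhan and Jin (2025) state that approximate minimax-Q learning converges to a solution of a projected Bellman equation for this game if both players follow a stabilizing behavior policy. We show that this statement fails for every discount factor, because the equation may have no solution. We then prove a stronger guarantee for a different algorithm, which learns the mean interarrival and service times and evaluates the minimax Q function by finite lookahead. The algorithm converges with probability one to the exact equilibrium against every attacker. It needs no forced exploration, no prior bounds on the rates, and no stability assumption, and it stabilizes the queues whenever demand is below capacity. After $n$ transitions, its duality gap over all states with at most $N$ jobs is $O(\log N/\sqrt n)$ in probability, for $\log N\le\sqrt n$. We prove a matching lower bound at every instance of the game.

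**Index Terms:** Stochastic games, queuing systems, adaptive control, cyber-physical security.

## I. Introduction

### A. Motivation

Shortest-queue routing keeps delays low only if the routing instructions arrive intact. Protecting them is costly, so an operator wants to protect only in the states where doing so pays. Xie, Wang, and Jin [2] formulated this trade-off as a stochastic game. Zhan and Jin [1] asked how its equilibrium can be learned when the rates are unknown and the buffers are unbounded.

The main theorem of [1] asserts almost sure convergence of an approximate minimax-Q (AMQ) algorithm with linear features. It gives neither a rate nor a bound on the distance between the limit and the equilibrium. It also requires the attacker to follow a fixed, exploratory policy under which the queues are stable, which a real attacker need not do. Moreover, as we show below, the theorem is false in the stated generality.

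### B. Related work

For finite games, minimax-Q learning [4] converges to Shapley's value [5], [6]. With linear features, off-policy updates can diverge [7], [8], and our counterexample adapts the mechanism of those papers to this game. Recent positive results, such as [9], design the approximation so that the Bellman contraction is preserved.

For the security game, [2] analyzes equilibrium regimes and stability with known rates. The evaluation bound in [3] assumes finite buffers, grows polynomially with the buffer size, and contains a projection error that does not vanish.

For unbounded state spaces, Shah, Xie, and Xu [10] obtain stability by local planning with a simulator. Lu and Chen [11] obtain nearly minimax rates for average-reward decision processes, given a simulator and a known stabilizing policy.

Our algorithm follows the classical principle of estimation and control [12], with local planning as in [13]. The closest general result for games with unbounded payoff is that of Luque-Vásquez and Minjárez-Sosa [14], who estimate the law of an i.i.d. disturbance sequence. Two obstacles remain in our setting. First, a service rate is observed only when its server receives jobs, and the attacker influences this. Greedy learning needs no exploration in some queuing problems but fails without it in others [15], [16]. Second, the usual weighted-norm argument gives an error of order $N/\sqrt n$ at states with $N$ jobs, whereas the correct order is $\log N/\sqrt n$.

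### C. Our contributions

We overcome both obstacles by analyzing the attacker's gain from one misrouted job. This gain is large whenever a short queue coexists with a large backlog, for *any* estimate of the rates. A greedy defender therefore protects in those states, which yields both exploration and stability. In addition, the relative error of this gain grows only logarithmically with the backlog, and relative error is what determines the duality gap.

Our results are:

1. Convergence to the exact equilibrium against any attacker, with a rate and with closed-loop stability. In the off-policy setting of [1], linear weights also converge to the best approximation of the equilibrium Q function, for every square-integrable basis (Theorem 1).
2. A matching lower bound for all learning algorithms (Theorem 2).
3. A disproof of [1, Theorem 1], which shows that its algorithm or hypotheses must be changed (Theorem 3).

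Section II gives the model and the algorithm. Section III proves Theorem 1, Section IV proves Theorems 2 and 3, and Section V discusses limitations.

## II. Model and Algorithm

This section recalls the game of [1] and introduces our algorithm.

### A. System and players

There are $m\ge2$ exponential servers with rates $\mu_i>0$, and Poisson arrivals of rate $\lambda>0$. The state $x\in\mathbb Z_{\ge0}^m$ lists the queue lengths. Let $e_i$ be the $i$th unit vector, and write

$$|x|=\sum_ix_i,\qquad \Lambda(x)=\lambda+\sum_{i:x_i>0}\mu_i,\qquad \bar\Lambda=\lambda+\sum_i\mu_i .$$

After each transition, the attacker and the defender simultaneously choose $a,b\in\{0,1\}$. The next transition is a departure from busy server $i$ with probability $\mu_i/\Lambda(x)$, or an arrival with probability $\lambda/\Lambda(x)$. An arrival joins a longest queue if $(a,b)=(1,0)$ and a shortest queue otherwise. Ties are resolved uniformly. The defender's expected one-step cost is

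$$r(x,a,b)=\frac{|x|-c_1a+c_2b}{\Lambda(x)},\qquad c_1,c_2>0 .$$

Put $\bar c=\max\{c_1,c_2\}$.

We parametrize the model by $\theta\in(0,\infty)^{m+1}$, where $\theta(0)=1/\lambda$ and $\theta(i)=1/\mu_i$. The true parameter $\theta^*$ is unknown. The defender knows $c_1,c_2$ and the routing rule, and observes the states and transition times.

### B. Security game

Fix $\gamma\in(0,1)$. For randomized, history-dependent strategies $\pi$ (attacker) and $\sigma$ (defender), let

$$v_{\pi,\sigma}(x)=\mathbb E_x\sum_{k\ge0}\gamma^kr(x_k,a_k,b_k).$$

For a stationary strategy, $\pi(x)$ or $\sigma(x)$ denotes the probability of action 1.

**Definition 1.** The *duality gap* of a stationary pair, computed in the true model, is

$$\operatorname{gap}(\pi,\sigma;x)=\sup_{\pi'}v_{\pi',\sigma}(x)-\inf_{\sigma'}v_{\pi,\sigma'}(x).$$

The pair is a *Markov perfect equilibrium* (MPE) if its gap vanishes at every state.

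Let $\mathbf A^-v(x)$ and $\mathbf A^+v(x)$ be the averages of $v(x+e_i)$ over the shortest and the longest queues $i$, respectively. Set $\mathbf D=\mathbf A^+-\mathbf A^-$. Let $\mathbf J_\theta$ be the transition kernel without attacks. The one-step cost plus the discounted continuation value $v$ is

$$\mathbf Q_\theta v(x,a,b)=\frac{|x|+G_\delta(a,b)}{\Lambda(x)}+\gamma\mathbf J_\theta v(x),\qquad \delta=\gamma\lambda\mathbf Dv(x),\tag{1}$$

where $G_\delta(a,b)=-c_1a+c_2b+a(1-b)\delta$. The formula also holds for mixed actions $a,b\in[0,1]$. We call $\delta$ the *stake*.

Direct substitution (compare the regimes in [2]) shows that $G_\delta$ has the saddle point

$$(\mathsf a(\delta),\mathsf b(\delta))=\begin{cases}(0,0),&\delta\le c_1,\\(1,0),&c_1<\delta\le c_2,\\(c_2/\delta,\ 1-c_1/\delta),&\delta>\bar c.\end{cases}\tag{2}$$

Its value $g(\delta)$ is 1-Lipschitz, and

$$0\le g(\delta)\le c_2,\qquad \mathsf a(\delta)\,\delta\le\bar c,\qquad (1-\mathsf b(\delta))\,\delta\le\bar c.\tag{3}$$

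Let $\mathbf T_\theta v(x)=\operatorname{val}\mathbf Q_\theta v(x,\cdot,\cdot)$, where val is the value of a matrix game. Each transition changes $|x|$ by one. Hence $\mathbf T_\theta$ contracts the norm $\sup_x|v(x)|/(|x|+H)$, where $H=2/(1-\gamma)$, with modulus $\gamma(1+1/H)<1$. Denote its fixed point by $v_\theta$, and put

$$Q_\theta=\mathbf Q_\theta v_\theta,\qquad \delta_\theta=\gamma\lambda\mathbf Dv_\theta,\qquad Q^*=Q_{\theta^*}.$$

We will use a standard verification inequality. Suppose that $v$ has linear growth, $\mathcal E\ge0$ has polynomial growth, and $\mathbf Q_{\theta^*}v(x,a,\sigma(x))\le v(x)+\mathcal E(x)$ for all $x,a$. Telescoping $\gamma^kv(x_k)$ gives

$$\sup_\pi v_{\pi,\sigma}(x)\le v(x)+\sum_{k\ge0}\gamma^k\max_{|y|\le|x|+k}\mathcal E(y).\tag{4}$$

A symmetric inequality holds for the attacker. Taking $\mathcal E=0$ shows that $v_{\theta^*}$ is the value of the game and that $(\mathsf a(\delta_{\theta^*}),\mathsf b(\delta_{\theta^*}))$ is an MPE.

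### C. Function approximation

**Definition 2.** A stationary behavior pair $(\alpha,\beta)$ is *ergodic* if it gives every action positive probability in every state and makes $(x_k)$ positive recurrent with a finite stationary second moment.

Every pair allowed by [1, Assumption 3] is ergodic. We write $\mathbb E_{\alpha,\beta}$ for expectation under the stationary chain.

Let $\phi(x,a,b)$ be a vector of linearly independent, square-integrable features, and let $\phi_k=\phi(x_k,a_k,b_k)$. Let $\mathbf P$ be the orthogonal projection onto their span. The limit of AMQ claimed in [1] solves the projected Bellman equation

$$\mathbb E_{\alpha,\beta}\Big[\phi_0\Big(r(x_0,a_0,b_0)+\gamma\operatorname{val}\big(\phi(x_1,\cdot,\cdot)^\top w\big)-\phi_0^\top w\Big)\Big]=0.\tag{5}$$

The authors of [1] regard $\mathbf PQ^*$ as the more natural target, but set it aside for lack of a procedure to learn it. We will learn both $Q^*$ and $\mathbf PQ^*$.

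### D. Learning algorithm

Each transition completes an interarrival time (type $0$) or a service time at some server $i$ (type $i$). Durations in progress at time zero are measured from time zero. If the completed duration $\xi$ is the $j$th of type $i$, we update only coordinate $i$:

$$\theta_{k+1}(i)=\theta_k(i)+\eta_j\big(\xi-\theta_k(i)\big).\tag{6}$$

**Assumption 1.** The learning rates satisfy $\eta_j\in(0,1]$, $\sum_j\eta_j=\infty$, and $\sum_j\eta_j^2<\infty$.

To evaluate a state $x$ at step $k$, take the least $K$ such that

$$2\sum_{j\ge K}\gamma^j(|x|+1+j+\bar c)\le\frac1{k+1}.$$

With $\hat v=\mathbf T_{\theta_k}^K0$, define

$$Q_k(x,\cdot,\cdot)=\mathbf Q_{\theta_k}\hat v(x,\cdot,\cdot),\qquad \delta_k(x)=\frac{\gamma\,\mathbf D\hat v(x)}{\theta_k(0)},\qquad (\pi_k,\sigma_k)=(\mathsf a(\delta_k),\mathsf b(\delta_k)).$$

In model $\theta_k$ we have $|r(y,a,b)|\le\theta_k(0)(|y|+\bar c)$. So $\hat v$ is within $\theta_k(0)/(2k+2)$ of $v_{\theta_k}$ at every neighbor of $x$. Consequently, at every state,

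$$|\delta_k-\delta_{\theta_k}|\le\frac1{k+1},\qquad |Q_k-Q_{\theta_k}|\le\frac{\theta_k(0)}{k+1}.\tag{7}$$

The depth is $K=O(\log(2+k+|x|))$, and the computation involves at most $\binom{2m+K+1}{2m}$ states.

Linear weights, if wanted, are updated by recursive least squares:

$$w_{k+1}=w_k+\Sigma_k^{-1}\phi_k\big(Q_k(x_k,a_k,b_k)-\phi_k^\top w_k\big),\qquad \Sigma_k=I+\sum_{j\le k}\phi_j\phi_j^\top.\tag{8}$$

> **Algorithm 1: Lookahead minimax-Q learning**
>
> Input: $\theta_0\in(0,\infty)^{m+1}$ and $(\eta_j)$; optionally $\phi$ and $w_0$. For $k=0,1,\dots$:
>
> 1. Compute $Q_k(x_k,\cdot,\cdot)$ and $\sigma_k(x_k)$.
> 2. *Closed loop:* defend with probability $\sigma_k(x_k)$. *Off-policy:* draw both actions from $(\alpha,\beta)$.
> 3. Observe the next transition and apply (6), and optionally (8).

## III. Convergence Analysis

Let $\ell(x)=\log(e+|x|)$. Our main result is the following.

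**Theorem 1.** *Fix any positive rates and costs, any $\gamma\in(0,1)$, and any $\theta_0,x_0$. Under Assumption 1, run Algorithm 1 in closed loop against an arbitrary attacker. There is a constant $C$, depending only on the game, such that the following hold.*

1. *With probability one, $\theta_k\to\theta^*$, $\sup_{x,a,b}|Q_k-Q^*|/(1+|x|)\to0$, and $\operatorname{gap}(\pi_k,\sigma_k;x)\to0$ for every $x$.*

2. *Let $\eta_j=1/j$, $\kappa\in(0,1)$, and $\varepsilon_n=\sqrt{\log(2/\kappa)/n}$. There is an $n_0$, depending on $\kappa$ but not on the attacker or $x_0$, such that for each $n\ge n_0$, with probability at least $1-\kappa$, simultaneously for all $x$,*
$$|Q_n-Q^*|\le C\varepsilon_n(1+|x|),\qquad \operatorname{gap}(\pi_n,\sigma_n;x)\le C\varepsilon_n\ell(x)\,e^{C\varepsilon_n\ell(x)}.$$

3. *If $\lambda<\sum_i\mu_i$, then $\limsup_k\mathbb P(|x_k|>t)\le Ce^{-t/C}$ for all $t\ge0$. Moreover, with probability one, $|x_k|\le C\log k$ for all large $k$.*

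*If the algorithm is instead run off-policy with an ergodic pair, then 1) and 2) still hold, with constants that may also depend on the pair and on $x_0$. In that case:*

4. *For every basis as in Section II-C and every $w_0$, with probability one $w_k\to w^*$, where $\phi^\top w^*=\mathbf PQ^*$.*

At fixed confidence, part 2) gives a gap of $O(\log N/\sqrt n)$ on $\{|x|\le N\}$ whenever $1\le\log N\le\sqrt n$. A stable trajectory visits only states with $O(\log n)$ jobs, yet it determines a near-equilibrium on all states with $e^{o(\sqrt n)}$ jobs. Even in overload, $|x_n|\le|x_0|+n$, so the gap at the current state is $O(\log n/\sqrt n)$.

The proof has three steps. Section III-A analyzes the stake (Lemmas 1 and 2). Section III-B derives robustness and exploration from that analysis (Lemmas 3 and 4). Section III-C combines them.

A *box* is a set $[1/R,R]^{m+1}$. Unless stated otherwise, the positive constants $C,c$ depend only on $m,\gamma,c_1,c_2$ and the box under discussion, and may change from line to line. Put

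$$d(\theta,\theta')=\max_i|\log\theta(i)-\log\theta'(i)|.$$

### A. Size and sensitivity of the stake

Let $(X_k)$ be the chain with kernel $\mathbf J_\theta$. Iterating the identity $v_\theta=(|x|+g(\delta_\theta))/\Lambda+\gamma\mathbf J_\theta v_\theta$ gives

$$v_\theta=v^0_\theta+u_\theta,\qquad v_\theta^0(x)=|x|h_\theta(x)+f_\theta(x),$$

where

$$h_\theta(x)=\mathbb E_x\sum_k\frac{\gamma^k}{\Lambda(X_k)},\qquad f_\theta(x)=\mathbb E_x\sum_k\gamma^k\frac{|X_k|-|x|}{\Lambda(X_k)},\qquad u_\theta(x)=\mathbb E_x\sum_k\gamma^k\frac{g(\delta_\theta(X_k))}{\Lambda(X_k)}.$$

All three functions are bounded uniformly over a box, by (3) and $\big||X_k|-|x|\big|\le k$. Also $h_\theta\ge1/\bar\Lambda$.

Given $\theta,\theta'$ in a box with $d(\theta,\theta')\le\varepsilon$, join them by the path, indexed by $[0,1]$, that is linear in logarithmic coordinates. A dot denotes differentiation along this path. Each rate and each $\Lambda(x)$ has logarithmic derivative at most $\varepsilon$ in absolute value. Hence the probability $p$ of any $k$-step trajectory satisfies the likelihood-ratio bound $|\dot p|\le2k\varepsilon p$. The differentiated series converge uniformly, so

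$$|\dot h|\le C\varepsilon h,\qquad |\dot f|\le C\varepsilon.\tag{9}$$

**Lemma 1.** *Let $s(x,i)=h_\theta(x)-h_\theta(x+e_i)$. Then $s(x,i)=\sum_{k\ge x_i}s_k(x,i)$, where*

$$0\le s_k\le C\gamma^k,\qquad |\dot s_k|\le C(k+1)\varepsilon s_k.$$

*Moreover, $s(x,i)\ge C^{-(x_i+1)}$.*

*Proof.* Route one arrival from $x$ and one from $x+e_i$, breaking ties by the same uniformly random ranking of the servers. Call the chosen servers $J$ and $J'$.

If $J\ne i$, then $J'=J$, and we set $I=i$. If $J=i$, then $x_i$ is minimal, and we set $I=J'$. In both cases the two new states are $x+e_J$ and $x+e_J+e_I$, and $(x+e_J)_I\ge x_i$. Thus

$$\mathbf A^-h(x)-\mathbf A^-h(x+e_i)=\mathbb E\,s(x+e_J,I),$$

and the law of $(J,I)$ does not depend on $\theta$.

The function $h$ satisfies

$$\Lambda(x)h(x)=1+\gamma\lambda\mathbf A^-h(x)+\gamma\sum_{l:x_l>0}\mu_lh(x-e_l).$$

Subtract the same equation at $x+e_i$, and use $\Lambda(x+e_i)=\Lambda(x)+\mu_i\mathbf 1\{x_i=0\}$. This gives

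$$\Lambda(x+e_i)s(x,i)=(1-\gamma)\mu_i\mathbf 1\{x_i=0\}h(x)+\gamma\lambda\,\mathbb E\,s(x+e_J,I)+\gamma\sum_{l:x_l>0}\mu_ls(x-e_l,i).$$

In other words, $s=s_0+\gamma\mathbf Ms$, where $\mathbf M$ is a substochastic kernel on pairs (state, marked server) and

$$s_0(x,i)=\frac{(1-\gamma)\mu_i\mathbf 1\{x_i=0\}h(x)}{\Lambda(x+e_i)}\ge0.$$

Since $s$ is bounded, $s=\sum_ks_k$ with $s_k=\gamma^k\mathbf M^ks_0$.

Under $\mathbf M$, the length of the marked queue falls by at most one per step. Hence $s_k(x,i)=0$ for $k<x_i$. Each $s_k$ is a sum of nonnegative path weights. By (9), each nonzero weight has logarithmic derivative at most $(2k+C)\varepsilon$ in absolute value. Finally, the path consisting of $x_i$ departures from server $i$ contributes at least $(\gamma\mu_i/\bar\Lambda)^{x_i}(1-\gamma)\mu_i/\bar\Lambda^2$. ∎

**Lemma 2.** *We can write $\gamma\lambda\mathbf Dv_\theta^0=z_\theta+y_\theta$, where*

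$$z_\theta(x)\ge(|x|+1)\,C^{-(1+\min_ix_i)},\qquad |y_\theta|\le C.$$

*If $\theta,\theta'$ lie in a box and $d(\theta,\theta')\le\varepsilon$, then*

$$\Big|\log\frac{1+z_\theta(x)}{1+z_{\theta'}(x)}\Big|\le C\varepsilon\ell(x),\qquad |y_\theta-y_{\theta'}|\le C\varepsilon.$$

*Proof.* Since $\mathbf Dv^0=(|x|+1)\mathbf Dh+\mathbf Df$, we may take

$$z=\gamma\lambda(|x|+1)(h-\mathbf A^-h),\qquad y=\gamma\lambda\big[\mathbf Df-(|x|+1)(h-\mathbf A^+h)\big].$$

The lower bound on $z$ follows from Lemma 1.

A longest queue has $x_i\ge|x|/m$, and $(|x|+1)\sum_{k\ge|x|/m}(k+1)\gamma^k$ is bounded in $x$. So Lemma 1 and (9) give $|y|\le C$ and $|\dot y|\le C\varepsilon$.

For $z$, choose $k_1\le C\ell(x)$ such that $(|x|+1)\sum_{k>k_1}(k+1)\gamma^k\le1$. In the series of Lemma 1, the terms with $k\le k_1$ contribute at most $C(k_1+1)\varepsilon z$ to $|\dot z|$, because all terms are nonnegative. The remaining terms contribute at most $C\varepsilon$. Hence $|\dot z|\le C\varepsilon\ell(x)(1+z)$. Integrating along the path finishes the proof. ∎

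Since $u_\theta$ is bounded, $|\delta_\theta-z_\theta|\le C$. Combining this with (2) and (7) gives the following protection property. For each box $\Theta$ and each integer $L\ge1$, there is an integer $N_L\ge1$ such that

$$\theta_k\in\Theta,\quad |x|\ge N_L,\quad \min_ix_i<L\quad\Longrightarrow\quad \sigma_k(x)\ge1-1/L.\tag{10}$$

### B. Robustness and exploration

**Lemma 3.** *Let $\theta,\theta^*$ lie in a box, with $d(\theta,\theta^*)\le\varepsilon\le1$. Suppose that $|\hat\delta-\delta_\theta|\le\varepsilon$ at every state. Put $\mathcal E(x)=\varepsilon\ell(x)e^{C\varepsilon\ell(x)}$ for a suitable $C$. Then, for all $x$,*

$$\operatorname{gap}(\mathsf a(\hat\delta),\mathsf b(\hat\delta);x)\le C\mathcal E(x),\qquad |u_\theta(x)-u_{\theta^*}(x)|\le C\mathcal E(x),\qquad |Q_\theta-Q^*|\le C\varepsilon(1+|x|).$$

*Proof.* Stars denote quantities in the true model. We verify the strategies against the hybrid function $\tilde v=v^0_{\theta^*}+u_\theta$. Its stake in the true model is

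$$\tilde\delta=z_{\theta^*}+y_{\theta^*}+\gamma\lambda^*\mathbf Du_\theta.$$

Lemma 2 and the inequality $e^t-1\le te^t$ give

$$|\tilde\delta-\hat\delta|\le C\mathcal E\,(1+z_\theta).$$

Write $\hat a=\mathsf a(\hat\delta)$ and $\hat b=\mathsf b(\hat\delta)$. Since $z_\theta\le\hat\delta+C$, (3) yields

$$\hat a\,(1+z_\theta)\le C,\qquad (1-\hat b)(1+z_\theta)\le C.$$

The stake enters $G$ only through the term $a(1-b)\delta$. Therefore, for all $a,b$,

$$G_{\tilde\delta}(a,\hat b)\le g(\hat\delta)+(1-\hat b)|\tilde\delta-\hat\delta|\le g(\delta_\theta)+C\mathcal E,$$

$$G_{\tilde\delta}(\hat a,b)\ge g(\hat\delta)-\hat a\,|\tilde\delta-\hat\delta|\ge g(\delta_\theta)-C\mathcal E.$$

Next, $v^0_{\theta^*}=|x|/\Lambda^*+\gamma\mathbf J_{\theta^*}v^0_{\theta^*}$ and $u_\theta=g(\delta_\theta)/\Lambda+\gamma\mathbf J_\theta u_\theta$. Substituting these into (1) gives

$$\mathbf Q_{\theta^*}\tilde v-\tilde v=\frac{G_{\tilde\delta}-g(\delta_\theta)}{\Lambda^*}+g(\delta_\theta)\Big(\frac1{\Lambda^*}-\frac1\Lambda\Big)+\gamma(\mathbf J_{\theta^*}-\mathbf J_\theta)u_\theta.$$

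The last two terms are at most $C\varepsilon$ in absolute value, because $g$ and $u_\theta$ are bounded.

If $|y|\le|x|+k$, then $\ell(y)\le\ell(x)+\log(1+k)$, and so $\mathcal E(y)\le(1+k)^{C+1}\mathcal E(x)$. Inequality (4) and its counterpart now give

$$\tilde v-C\mathcal E\le\inf_\sigma v_{\hat a,\sigma}\le v_{\theta^*}\le\sup_\pi v_{\pi,\hat b}\le\tilde v+C\mathcal E.$$

This proves the first claim. It also proves the second, because $v_{\theta^*}-\tilde v=u_{\theta^*}-u_\theta$.

Finally, linear growth of $v_{\theta^*}$ gives $|\mathbf Q_\theta v_{\theta^*}-Q^*|\le C\varepsilon(1+|x|)$. Contraction of $\mathbf T_\theta$ then gives $|v_\theta-v_{\theta^*}|\le C\varepsilon(1+|x|)$, and the third claim follows. ∎

**Lemma 4.** *Let $\Theta$ be a box containing $\theta^*$. In closed loop, for any attacker and any deterministic interval of $n$ steps, the following event has probability at most $Ce^{-cn}$: $\theta_k\in\Theta$ throughout the interval, and some type $i\in\{0,\dots,m\}$ is observed fewer than $cn$ times in it.*

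*Proof.* Fix a server $i$, take $N_2$ from (10), and cut the interval into blocks of $N_2+m+1$ steps. In each block, prescribe the following transitions in order:

- $N_2$ arrivals;
- $m$ further arrivals, each joining an idle server if there is one;
- a departure from server $i$.

Call a step *good* if its prescribed transition occurs, or if $\theta_k\notin\Theta$ at this or an earlier step of the block.

Suppose that the earlier steps of a block were good. Then, conditionally on the past, the current step is good with probability at least $\min\{\lambda,\mu_i\}/(2\bar\Lambda)$. Indeed, arrival and departure probabilities do not depend on the actions. In the second phase, (10) gives defense with probability at least $1/2$ whenever a server is idle. After that phase, every server is busy.

Hence each block is entirely good with conditional probability at least some $p>0$, and the number of good blocks stochastically dominates a binomial variable. If $\theta_k$ stays in $\Theta$, each good block contains observations of types $0$ and $i$. Chernoff's bound and a union bound over $i$ finish the proof. ∎

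### C. Proof of Theorem 1

Generate in advance an i.i.d. sequence of durations of each type. Let $\bar\theta_j(i)$ be the result of applying (6) to the first $j$ durations of type $i$. Then $\theta_k(i)=\bar\theta_{j_k(i)}(i)$, where $j_k(i)$ counts the observations of type $i$ before step $k$. The sequences $\bar\theta_j(i)$ do not depend on either player. Fix a box $\Theta^*$ containing every vector whose coordinates are within a factor of 2 of those of $\theta^*$.

*Part 1).* Each sequence $\bar\theta_j(i)$ is positive. It is a Robbins–Monro average of i.i.d. variables of finite variance, so it converges to $\theta^*(i)$ almost surely [17]. Hence, almost surely, all $\theta_k$ lie in one box with integer $R$.

Apply Lemma 4 and the Borel–Cantelli lemma to each of these countably many boxes. This shows that $j_k(i)\to\infty$ for all $i$, and so $\theta_k\to\theta^*$. The other two assertions follow from (7) and Lemma 3.

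*Part 2).* Now $\bar\theta_j(i)$ is a sample mean for $j\ge1$. Choose $R$ and $j_0$ so that, with probability at least $1-\kappa/4$, all $\bar\theta_j(i)$ lie in $[1/R,R]$ and all those with $j\ge j_0$ lie within a factor of 2 of $\theta^*(i)$.

On this event, apply Lemma 4 with the box $[1/R,R]^{m+1}$ to the first $\lfloor n/2\rfloor$ steps. Outside an event of exponentially small probability, every count reaches $j_0$ by then, so $\theta_k\in\Theta^*$ afterwards. Apply Lemma 4 again, with $\Theta^*$, to the remaining steps. For $n\ge n_0$ we obtain

$$\mathbb P\Big(\min_ij_n(i)\ge cn\Big)\ge1-\kappa/2,\tag{11}$$

where $c$ does not depend on $\kappa$.

Sample means form a reverse martingale. Doob's inequality and the Chernoff bound for exponential variables therefore give, for $0<t\le1/2$,

$$\mathbb P\Big(\sup_{j\ge cn}\big|\bar\theta_j(i)/\theta^*(i)-1\big|>t\Big)\le2e^{-cnt^2/4}.$$

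Take a union bound over $i$ and increase $n_0$ if necessary. Then $d(\theta_n,\theta^*)\le C\varepsilon_n\le\log2$ with probability at least $1-\kappa$. Lemma 3 and (7) give the claim. The argument also shows that $C$ and $n_0$ in this part can be chosen uniformly over $\theta^*$ in a box.

*Part 3).* We use an exponential drift argument in the style of Hajek [18]. Let $\varrho=\lambda/\sum_i\mu_i<1$, and choose an integer $L$ with $(1-\varrho)L\min_i\mu_i\ge3\lambda$. Define

$$U(x)=\sum_i\sum_{j=1}^{x_i}\min\{j,L\}\ge|x|,\qquad \bar x_i=\min\{x_i,L\}.$$

Suppose that $\theta_k\in\Theta^*$ and $x_k=x$, with $|x|\ge\max\{N_L,mL\}$. A departure from server $i$ lowers $U$ by $\bar x_i$. A correctly routed arrival raises $U$ by at most $\min_i\bar x_i+1$. A misrouted arrival raises it by at most $L$. By (10), either $L=\min_i\bar x_i$ or an arrival is misrouted with probability at most $1/L$.

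Let $\mathcal F_k$ denote the history up to step $k$. Whatever the attacker does,

$$\Lambda(x)\,\mathbb E[U(x_{k+1})-U(x)\mid\mathcal F_k]\le\lambda(\min_i\bar x_i+2)-\sum_i\mu_i\bar x_i\le2\lambda-(1-\varrho)\sum_i\mu_i\bar x_i\le-\lambda.$$

Set $\nu=\lambda/(2\bar\Lambda L^2)$ and $V_k=e^{\nu U(x_k)}$. The increments of $U$ are bounded by $L$, and $e^t\le1+t+t^2$ for $|t|\le1$. Only finitely many states were excluded above, so

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-c)V_k+C\qquad\text{on }\{\theta_k\in\Theta^*\}.$$

Fix $k_0$, and let $I_k$ be the indicator that $\theta_j\in\Theta^*$ for all $k_0\le j\le k$. Then

$$\mathbb E[V_{k+1}I_{k+1}]\le(1-c)\mathbb E[V_kI_k]+C,$$

so $\limsup_k\mathbb E[V_kI_k]\le C/c$. By Markov's inequality, $\mathbb P(|x_k|>t,\ I_k=1)\le e^{-\nu t}\mathbb E[V_kI_k]$.

By part 1), the probability that $I_k=1$ for all $k\ge k_0$ tends to one as $k_0\to\infty$. This proves the tail bound. Taking $t=2\nu^{-1}\log k$ and applying Borel–Cantelli proves the pathwise bound.

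*Off-policy case and part 4).* Under an ergodic pair, each $j_k(i)/k$ has a positive deterministic limit almost surely. This replaces Lemma 4 in part 1) and in (11).

The recursion (8) gives

$$\Sigma_kw_{k+1}=w_0+\sum_{j\le k}\phi_jQ_j(x_j,a_j,b_j).$$

By part 1), $|Q_j-Q^*|\le o(1)(1+|x|)$. The function $\|\phi\|(1+|x|)$ is integrable by Cauchy–Schwarz. Dividing by $k$ and applying the ergodic theorem gives

$$w_k\to\mathbb E_{\alpha,\beta}[\phi\phi^\top]^{-1}\,\mathbb E_{\alpha,\beta}[\phi Q^*].$$

This is the coefficient vector of $\mathbf PQ^*$. ∎

## IV. Analytical Validation

We now show that the rate in Theorem 1 is optimal and that AMQ does not have the guarantee claimed for it.

### A. Optimality of the rate

**Theorem 2.** *For every instance $\theta^*$ of the game there are $c>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $n\ge1$, there is a $\theta'$ with $d(\theta',\theta^*)\le1/(2\sqrt n)$ such that the following holds. Let any algorithm control both players for $n$ transitions, observe all states and transition times, and output a stationary defense $\sigma$. Then, in at least one of the models $\theta\in\{\theta^*,\theta'\}$, with probability at least $3/8$,*

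$$\max_{|x|\le N}\Big[\sup_\pi v_{\pi,\sigma}(x)-v_\theta(x)\Big]\ge c\min\Big\{1,\frac{\log N}{\sqrt n}\Big\}.$$

The bracket is at most the duality gap. Thus Theorem 1 has the optimal order in both $n$ and $N$ throughout the range $\log N\le\sqrt n$. Beyond that range, no algorithm has a vanishing gap.

*Proof.* We use Le Cam's two-point method [19]. Put $\varepsilon=\min\{1/(2\sqrt n),1/\log N\}$, and obtain $\theta'$ by replacing $\mu_2$ with $e^{-\varepsilon}\mu_2$. Let $M=\lfloor N/m\rfloor$, and consider the states $x=(j,M,\dots,M)$ with $0\le j\le M/4$.

*Step 1: the stake at $x$.* Let $N$ be large, and start the unattacked chain at any $x+e_i$. For $\lfloor M/4\rfloor$ steps, queue 1 remains the unique shortest queue and all other servers remain busy. During this time queue 1 is a birth–death chain. The analogue $\bar h$ of $h$ for that chain is the unique bounded solution of

$$(1-\gamma)\big(\bar\Lambda-\mu_1\mathbf 1\{j=0\}\big)\bar h(j)=1+\gamma\lambda[\bar h(j+1)-\bar h(j)]+\gamma\mu_1\mathbf 1\{j>0\}[\bar h(j-1)-\bar h(j)].$$

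Substitution shows that $\bar h(j)=\frac1{(1-\gamma)\bar\Lambda}+A\zeta^j$, where $\zeta\in(0,1)$ and $A>0$ are given by

$$\gamma\lambda(\zeta-1)+\gamma\mu_1(\zeta^{-1}-1)=(1-\gamma)\bar\Lambda,\qquad A=\frac{\mu_1/\bar\Lambda}{(1-\gamma)(\bar\Lambda-\mu_1)+\gamma\lambda(1-\zeta)}.$$

The left side of the first equation is convex in $\zeta$, tends to infinity at $0$, and vanishes at $1$. So the root is unique, and the slope there is negative. Hence $\zeta$ and $A$ are smooth in $\theta$, and passing from $\theta^*$ to $\theta'$ increases $\log\zeta$ by at least $c\varepsilon$.

Set $Z_\theta=\gamma\lambda(|x|+1)A(1-\zeta)\zeta^j$ and $\Delta_\theta=\delta_\theta(x)-Z_\theta$. The remainder $\Delta_\theta$ has three contributions:

- The series for $h$ and $\bar h$ agree through index $\lfloor M/4\rfloor$. Their tails, multiplied by $\gamma\lambda(|x|+1)$, are $O(1)$ and have derivative $O(\varepsilon)$.
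- The term $\gamma\lambda\mathbf Df_\theta$ is $O(1)$ and has derivative $O(\varepsilon)$, by (9).
- The term $\gamma\lambda\mathbf Du_\theta$ is $O(1)$. By Lemma 3 and $\varepsilon\log N\le1$, it changes by $O(\varepsilon\log N)$ between the two models.

Thus, for a constant $C_1$ independent of $j,N,n$,

$$|\Delta_{\theta^*}|\le C_1,\qquad |\Delta_{\theta'}-\Delta_{\theta^*}|\le C_1\varepsilon\log N.\tag{12}$$

*Step 2: choice of $j$.* For a constant $B$ to be fixed, let $j$ be the largest integer in $[0,M/4]$ with $Z_{\theta^*}\ge B$. Evaluate $\zeta$ at $\theta^*$. Since $Z_{\theta^*}$ is of order $N\zeta^j$, for large $N$ we have

$$j\ge\frac{\log N}{2\log(1/\zeta)},\qquad B\le Z_{\theta^*}\le B/\zeta.$$

It follows that, for large $N$,

$$\log(Z_{\theta'}/Z_{\theta^*})\ge c\varepsilon j-C\varepsilon\ge c'\varepsilon\log N,$$

where $c'$ does not depend on $B$. Fix $B=\max\{(C_1+1)/c',\,C_1+2\bar c\}$. Then (12) gives

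$$2\bar c\le\delta_{\theta^*}(x)\le C,\qquad \delta_{\theta'}(x)\ge\delta_{\theta^*}(x)+\varepsilon\log N.$$

The equilibrium probability of not defending at $x$ is $q_\theta=c_1/\delta_\theta(x)$. Hence

$$q_{\theta^*}-q_{\theta'}\ge c\,\varepsilon\log N.\tag{13}$$

*Step 3: reduction to testing.* Put $q=1-\sigma(x)$ and $\delta=\delta_\theta(x)$. The attacker can best-respond for one step and then play the equilibrium strategy. By (1) and $\delta\ge2c_2$,

$$\sup_\pi v_{\pi,\sigma}(x)-v_\theta(x)\ge\frac{c_2(q_\theta-q)+\delta(q-q_\theta)^+}{\Lambda(x)}\ge\frac{c_2|q-q_\theta|}{\bar\Lambda}.\tag{14}$$

One transition, including its holding time, contributes at most $\varepsilon-1+e^{-\varepsilon}\le\varepsilon^2/2$ to the relative entropy of model $\theta^*$ with respect to model $\theta'$. The total is therefore at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

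So the test that selects the model whose $q_\theta$ is nearer to $q$ errs with probability at least $3/8$ in one of the two models. When it errs, $|q-q_\theta|\ge(q_{\theta^*}-q_{\theta'})/2$. Now (13) and (14) give the claim. ∎

### B. Failure of the AMQ guarantee

Besides the Robbins–Monro conditions, [1, Theorem 1] assumes the following.

- The system is stabilizable: $\lambda<\sum_i\mu_i$.
- The $md$ features $\phi_{i,j}$ are linearly independent, with $0\le\sum_j\phi_{i,j}\le e^{x_i}$, and $\|\partial\phi/\partial x\|_1<\|\phi\|_1$ for large $x$.
- The behavior pair has positive action probabilities, and its generator satisfies $\mathcal LV\le-cV+C$ for $V=\sum_ie^{\nu x_i}$ and some $\nu>0$.

Call such bases and pairs *admissible*. The pair used in [1] is

$$\alpha(x)=C_0e^{-|x|/2},\qquad \beta(x)=1-e^{-|x|/2}\ \ (x\ne0),\qquad \beta(0)=\tfrac12,\tag{15}$$

for a constant $C_0\in(0,1)$. The Appendix verifies that it is admissible.

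**Theorem 3.** *Let $\lambda<\sum_i\mu_i$. In each of the following cases there is a bounded admissible basis for which (5) has no solution:*

1. *the behavior pair is (15), and $\gamma\in(0,1)$ and $c_1,c_2>0$ are arbitrary;*
2. *the behavior pair is any admissible pair, $\gamma>2\sqrt2-2$, and $c_1$ is sufficiently small.*

*In particular, the conclusion of [1, Theorem 1] fails in these cases.*

*Proof.* Write $\mathbb E$ for $\mathbb E_{\alpha,\beta}$. Suppose that $\psi(x,a)\ge0$ is supported on $\{|x|\le n+1\}$ and that $\psi_0=\psi(x_0,a_0)$ satisfies

$$\mathbb E[\psi_0r(x_0,a_0,b_0)]>0,\qquad \gamma\,\mathbb E\big[\psi_0\max_a\psi(x_1,a)\big]\ge\mathbb E\psi_0^2.\tag{16}$$

Both conditions are invariant under positive scaling, so we may assume $\psi\le1$. Take $d=1$ and

$$\phi_{1,1}=\psi,\qquad \phi_{i,1}=\mathbf 1\{|x|\ge n+1+i\}\quad(2\le i\le m).$$

These features are linearly independent and take values in $[0,1]$. For large $x$ the vector $\phi$ is constant and nonzero. Hence the basis is admissible.

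The features with $i\ge2$ vanish on the support of $\psi$ and on all its successors. So the first coordinate of (5) involves only the first weight $t$. For $t\ge0$, this coordinate equals

$$\mathbb E[\psi_0r]+t\Big(\gamma\,\mathbb E\big[\psi_0\max_a\psi(x_1,a)\big]-\mathbb E\psi_0^2\Big),$$

which is positive by (16). For $t<0$, it equals

$$\mathbb E[\psi_0r]+|t|\Big(\mathbb E\psi_0^2-\gamma\,\mathbb E\big[\psi_0\min_a\psi(x_1,a)\big]\Big).$$

This is also positive, since stationarity and Cauchy–Schwarz give

$$\mathbb E\big[\psi_0\min_a\psi(x_1,a)\big]\le\mathbb E[\psi_0\psi(x_1,a_1)]\le\mathbb E\psi_0^2.$$

Thus (5) has no solution, and it remains to construct $\psi$.

*Case 1).* Let $p_n>0$ be the stationary probability of $\{|x|=n\}$. Stationarity gives $p_{n+1}\le p_n\bar\Lambda/\min_i\mu_i$. Put $B=2\bar\Lambda/(\gamma\lambda)$ and

$$\psi(x,a)=\mathbf 1\{|x|=n\}+Ba\,\mathbf 1\{|x|=n+1\}.$$

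For $n>c_1$, the cost $r$ is positive on the support of $\psi$. For large $n$,

$$\mathbb E\psi_0^2=p_n+B^2C_0e^{-(n+1)/2}p_{n+1}\le2p_n=\gamma Bp_n\lambda/\bar\Lambda\le\gamma\,\mathbb E\big[\psi_0\max_a\psi(x_1,a)\big].$$

*Case 2).* Let $s=\sqrt2-1$. On $\{|x|\le n+1\}$, let $\psi$ equal $1$ at a least likely action of the attacker and $s$ at the other action. Let $p\le1/2$ be the stationary probability that the selected action is played. As $n\to\infty$,

$$\frac{\mathbb E\psi_0^2}{\mathbb E[\psi_0\max_a\psi(x_1,a)]}\to\frac{p+(1-p)s^2}{p+(1-p)s}\le2s<\gamma,$$

where we used $1-2s=s^2$. So the second condition in (16) holds for a large fixed $n$. The first holds at $c_1=0$, and hence for all small $c_1>0$. ∎

One step that fails in the proof in [1, Section III-C] is the estimate of $\frac{d}{dk}\|w_k-w^*\|_\infty$. The two Lipschitz bounds used there add up to $\gamma+1$, whereas the argument needs $\gamma-1$. Theorem 3 does not assert that AMQ diverges for the particular polynomial bases simulated in [1].

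## V. Concluding Remarks

In the security game of [1], a greedy defender learns the exact equilibrium from a single trajectory against any attacker. It does so at the optimal rate $\log N/\sqrt n$, and it keeps the queues stable whenever demand is below capacity.

These results have three limitations. First, unlike AMQ, Algorithm 1 uses the form of the queuing model. Its cost per decision is polylogarithmic in $k+|x|$ for fixed $m$ and $\gamma$, but the exponent grows with $m$. Second, we have not optimized the constants or the burn-in time $n_0$, which may be large. Third, the logarithmic factor and property (10) rely on the per-transition discounting of [1], and we do not claim them for the continuous-time discounting of [2].

## Appendix

**Lemma 5.** *If $\varrho=\lambda/\sum_i\mu_i<1$, then the pair (15) is admissible.*

*Proof.* All action probabilities are positive, and an arrival is misrouted with probability at most $e^{-|x|}$. Choose $\nu\in(0,1]$ with $\varrho e^\nu<1$. For $V=\sum_ie^{\nu x_i}$,

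$$\mathcal LV\le\lambda(e^\nu-1)\big(e^{\nu\min_ix_i}+1\big)-(1-e^{-\nu})\sum_i\mu_i(e^{\nu x_i}-1).$$

Since $\lambda e^{\nu\min_ix_i}\le\varrho\sum_i\mu_ie^{\nu x_i}$, the right side is at most

$$-(1-e^{-\nu})(1-\varrho e^\nu)\big(\min_i\mu_i\big)V+C.\qquad∎$$
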